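\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Io}{\mathcal{I}_0}
\newcommand{\Sel}{\hat{\mathcal{S}}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{P}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sinc}{sinc}

\title{The exact cost of an unknown noise level: false discovery rate control and a sharp threshold for tensor-decomposition-based unsupervised feature extraction}
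\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:} Tensor-decomposition-based unsupervised feature extraction (TD-based UFE) uses one data set three times: to choose a singular vector, to estimate the noise level of its entries, and to select genes. Existing theory justifies the estimate when signal genes lie far from the background. It does not say whether the false discovery rate (FDR) can be controlled, or what is achievable when the two groups overlap.

\noindent\textbf{Results:} We answer both questions for $N$ genes whose Gaussian noise has a common, arbitrary and unknown covariance over samples. The signals may have any strength, and some genes may have arbitrary distributions; $r$ bounds the rank of the signal plus the number of such genes. We give a version of TD-based UFE that obeys the Benjamini--Hochberg (BH) bound on the FDR in finite samples, however the component is chosen from the sample-side vectors and the core tensor. We then compare it with an oracle that applies BH with the true noise level. Let at least a fraction $p$ of the genes be background, let $L=\log(N/r)/\log\log N\to\infty$, and let $p\log L\to\lambda$. At FDR level $\alpha$, the procedure selects, with probability tending to one, every gene that the oracle selects at any fixed level below
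\[
\alpha\exp\left(-\frac{\pi^{3}}{4\lambda^{2}}\right).
\]
For finite $\lambda$, no procedure that controls the FDR can do this at a higher level. For signals of bounded rank, the oracle can therefore be matched if and only if the guaranteed number of background genes is of larger order than $N/\log\log N$.

\noindent\textbf{Conclusions:} Separation of signal and background is needed neither for FDR control nor for the power of the oracle. The asymptotic cost of the unknown noise level is determined by the single number $\lambda$.
\end{abstract}

\section{Background}
In TD-based UFE \cite{Taguchi2024}, a tensor of omics data is decomposed by the higher-order singular value decomposition (HOSVD), and a component is chosen by inspecting the sample-side singular vectors and the core tensor. The entries of its gene singular vector, called scores, are converted into $P$-values under a centred normal law and passed to the BH procedure \cite{BH1995}. The standard deviation of that law is tuned until the $P$-values of the unselected genes look uniform \cite{Taguchi2022}.

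Taguchi and Turki \cite{TT2026} recently gave a theory of this tuning. Under assumptions that include a dominant singular value, a spectral gap and diverging signal strengths, they recover the noise level $\sigma_0$ up to a bias of $1.1\%$. Two questions remain. FDR control with the estimated scale is left open. Moreover, in their simulations with weak signals the estimate is wrong by tens of percent, and they attribute this to a lack of identifiability that any method would face.

Both questions belong to the theory of the empirical null distribution \cite{Efron2004,JinCai2007}. The closest result is that of Roquain and Verzelen \cite{RV2022}, who treat independent statistics with an unknown normal null and arbitrary alternatives. They show that BH with the true null can be mimicked asymptotically when the number of alternatives is of smaller order than $N/\log N$, and cannot when it is of larger order. Other asymptotic guarantees assume one-sided alternatives \cite{CDRV2021} or a nearly uncontaminated centre of the histogram \cite{KKP2026}. If a fixed fraction of the statistics are normal with shifted means, the minimax relative error for $\sigma_0^2$ has order $1/\log N$ \cite{CCNT2021,KG2024}. An error of this size changes the smallest $P$-values by a constant factor, so estimation theory does not decide whether the oracle can be matched. None of these results covers the dependent entries of a singular vector chosen from the data. For such entries resampling methods are in use \cite{ChungStorey2015}, without a finite-sample guarantee.

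We prove the following.
\begin{enumerate}
\item The scores of any component chosen from the sample side have an exact law of the form ``signal plus spherical noise'' (Lemma~\ref{lem:law}). No condition on singular values or on the number of samples is needed.
\item If flattening is replaced by the largest standard deviation compatible with the $P$-value histogram, the FDR is controlled in finite samples for all signals (Theorem~\ref{thm:fdr}).
\item This procedure matches the oracle at every level below $\alpha\exp(-\pi^3/(4\lambda^2))$ (Theorem~\ref{thm:upper}), and no procedure does better (Theorem~\ref{thm:lower}). This pair of theorems is the main result.
\item The oracle can be matched without loss exactly when $p\log L\to\infty$, provided that $p$ stays away from $1$ (Corollary~\ref{cor:iff}).
\end{enumerate}

\subsection{What is to be shown}
\paragraph{Model.} Let $X\in\R^{N\times M}$ be the gene-mode unfolding of the tensor, with one row per gene. Throughout, $N\ge16$, $M$ is arbitrary, and $r$ is an integer with $1\le r\le N/2$.

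\begin{assumption}\label{as:model}
There is an unknown subspace $V\subset\R^N$ with $\dim V\le r$ such that $OX$ has the same law as $X$ for every orthogonal matrix $O$ that fixes each vector of $V$.
\end{assumption}

Gene $i$ is a \emph{background gene} if the $i$th coordinate vector $e_i$ is orthogonal to $V$. These genes form the set $\Io$, of size $n_0$; all others are called signal genes.

The main example is $X=A+Z$, where the rows of $Z$ are independent $N(0,\Sigma)$, the covariance $\Sigma$ is arbitrary, and $V$ is the column space of $A$. The background genes are then the zero rows of $A$. Any $m$ rows may also be replaced by arbitrary random vectors independent of the other rows, which increases $\dim V$ by at most $m$. The model of \cite{TT2026} with Gaussian noise of common variance is a case with $r=1$, once the mean of each row has been subtracted.

\paragraph{Goal.} A complete answer consists of three statements.
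\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item \emph{Validity.} One procedure controls the FDR whenever Assumption~\ref{as:model} holds.
\item \emph{Power.} It selects everything that BH would select with the true $\sigma_0$, up to an explicit change of level.
\item \emph{Optimality.} That change of level cannot be reduced.
\end{enumerate}

\paragraph{Logical structure.} Section~\ref{sec:law} reduces the problem to a vector with spherical noise, and Section~\ref{sec:fdr} proves (G1). The proof of (G2) in Section~\ref{sec:upper} rests on one observation. A precise value of $\sigma_0$ is needed only if the oracle threshold is high. But a high threshold forces the signal strengths to have an exponentially light tail, and a light tail makes $\sigma_0$ easier to estimate. This leads to a moment problem with weight $e^{-|x|}$, whose solution involves the logarithm of the number of usable moments. That number is about $L$. Section~\ref{sec:lower} proves (G3) by constructing nearly extremal measures for the same moment problem.

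\section{Methods}
\subsection{Scores and the oracle}
The scores are $y=Xv$, where $v\in\R^M$ is any measurable function of $X^\top X$ and of variables independent of $X$. We assume that $y\notin V$ almost surely.

This covers TD-based UFE. The singular values and right singular vectors of $X$ are functions of $X^\top X$. So are the sample-side singular vectors, because the Gram matrices of the other unfoldings are partial traces of $X^\top X$. Together they determine the core tensor up to signs. If $v$ is the chosen right singular vector, $y$ is a multiple of the gene singular vector, and the multiple does not affect any selection below.

Let $\Pi$ be the orthogonal projection onto $V$, and put
\begin{equation}\label{eq:dec}
n=N-\dim V,\qquad \sigma_0=\frac{\|y-\Pi y\|}{\sqrt n},\qquad \mu=\frac{\Pi y}{\sigma_0},\qquad \zeta=\frac{y-\Pi y}{\sigma_0}.
\end{equation}
By Lemma~\ref{lem:law} below, $\sigma_0$ is the conditional standard deviation of each background score. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\varphi_\delta$ for the density of $N(0,\delta)$, $\Psi(x)=2\Phi(-x)$, and $z=\Psi^{-1}$.

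BH at level $q$ finds the largest $R$ for which at least $R$ of the $P$-values are at most $qR/N$, and selects these $R$ genes. The \emph{oracle} $\Orc(q)$ is the set selected in this way from the $P$-values $\Psi(|y_i|/\sigma_0)$. A \emph{procedure} is a possibly randomized set of genes $\T$ computed from $X$, and
\[
\FDR(\T)=\E\,\frac{|\T\cap\Io|}{\max(|\T|,1)} .
\]

\subsection{The largest compatible standard deviation}
Let $F_x$ be the empirical law of the entries of $x\in\R^N$. For probability laws on $\R$, define
\[
d(F,F')=\int_0^\infty\bigl|F[-x,x]-F'[-x,x]\bigr|\,\frac{\mathrm{d}x}{1+x^2}.
\]
Directly from the definition and by integration by parts,
\begin{gather}
d(F_x,F_{x'})\le\frac1N\sum_j\min(|x_j-x_j'|,2)\le\frac{\|x-x'\|}{\sqrt N},\label{eq:d1}\\
\Bigl|\int h\dd F-\int h\dd F'\Bigr|\le d(F,F')\,\sup_x\,(1+x^2)|h'(x)|\qquad\text{for even }h\in C^1.\label{eq:d2}
\end{gather}
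The misfit of a candidate $\sigma$ is
\[
D(\sigma)=\inf_G d(F_{y/\sigma},G*\phi),
\]
where $G$ ranges over all probability laws. Taking only the point mass at zero for $G$ would measure how far the $P$-value histogram is from flat. The infimum also admits every excess of small $P$-values that additive signals can produce.

Fix $\alpha\in(0,1)$ and put
\begin{equation}\label{eq:const}
B=\sqrt{2\log\frac{4N^3}{\alpha}},\quad
\varepsilon_0=\frac{\sqrt r+3B}{\sqrt N},\quad
\Delta=\frac{3B^3}{N-r},\quad
\alpha_N=\frac{\alpha\,e^{-7/(N-r)}}{1+2\Delta\varepsilon_0^{-1}\log N}.
\end{equation}
Then $\alpha_N/\alpha=1-O(N^{-1/2}\log^2N)$, uniformly in $r$.

\begin{definition}[the procedure $\Sel$]\label{def:proc}
Draw $\varepsilon$ uniformly from $[\varepsilon_0,2\varepsilon_0]$, independently of everything else. Let
\[
\hat\sigma=\sup\{\sigma>0:D(\sigma)\le\varepsilon\},
\]
with $\hat\sigma=\infty$ if the set is empty. Apply BH at level $\alpha_N$ to $\hat P_i=\min\{1,\Psi(|y_i|/\hat\sigma-\varepsilon)\}$, and call the selected set $\Sel$.
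\end{definition}

Maximizing a functional over a neighbourhood of the empirical law is Donoho's method of one-sided inference \cite{Donoho1988}. Kim and Sen \cite{KimSen2026} apply it to the largest Gaussian component of an independent sample. The random tolerance is used here to control the influence of one gene on the number of selections.

\subsection{Convention on limits}
A \emph{configuration} consists of $M$, the law of $X$, the subspace $V$ and the rule for $v$. Let $\Cl(p,r)$ be the class of configurations that satisfy Assumption~\ref{as:model} with $n_0\ge pN$. Limits are taken as $N\to\infty$ with $\alpha$ fixed, while $p\in(0,1]$ and $r$ may depend on $N$. We write
\[
\ell=\log\frac Nr,\qquad L=\frac{\ell}{\log\log N},\qquad
\kappa(\lambda)=\exp\left(-\frac{\pi^3}{4\lambda^2}\right),
\]
with $\kappa(0)=0$ and $\kappa(\infty)=1$. Constants $C$ may change from line to line. They, and all error terms, are uniform over the class.

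\section{Results}
\subsection{The exact law of the scores}\label{sec:law}
\begin{lemma}\label{lem:law}
We have $y=\sigma_0(\mu+\zeta)$ with $\mu_i=0$ for $i\in\Io$. The vector $\zeta$ is uniform on the sphere of radius $\sqrt n$ in $V^\perp$ and is independent of $(\mu,\sigma_0)$.
\end{lemma}
\begin{proof}
The first statement follows from \eqref{eq:dec}. Let $O$ be orthogonal and fix each vector of $V$. Replacing $X$ by $OX$ leaves $X^\top X$, and hence $v$, unchanged. So $Oy$ has the law of $y$. This remains true if $O$ is drawn from the Haar measure of the group of such matrices, independently of $y$. The vector $Oy$ has the same $\mu$ and $\sigma_0$ as $y$, and given $y$ the vector $O\zeta$ is uniform on the sphere.
\end{proof}

That weights computed from $X^\top X$ preserve sphericity is the principle of the exact tests of L\"auter, Glimm and Kropf \cite{Lauter1998}. Proposition~3 of \cite{TT2026} uses it for the background rows. Rotating all of $V^\perp$ shows in addition that the signal genes carry noise of the same scale, apart from $r$ directions.

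Until the end of Section~\ref{sec:upper} we condition on $(\mu,\sigma_0)$ and rescale so that $\sigma_0=1$. We may write
\begin{equation}\label{eq:couple}
\zeta=\sqrt n\,\frac{\xi-\Pi\xi}{\|\xi-\Pi\xi\|},\qquad \xi\sim N(0,I_N).
\end{equation}

\begin{lemma}\label{lem:cover}
The event $\Omega=\{\max_j|\zeta_j|\le B,\ d(F_y,F_\mu*\phi)\le\varepsilon_0\}$ has probability at least $1-\alpha/N^2$. On $\Omega$ we have $D(1)\le\varepsilon$, and hence $\hat\sigma\ge1$.
\end{lemma}
\begin{proof}
Each $\zeta_j$ is symmetric and its even moments are at most those of $N(0,1)$. Hence $\Prob(|\zeta_j|>B)\le2e^{-B^2/2}$. By \eqref{eq:d1},
\[
\sqrt N\,d(F_y,F_\mu*\phi)\le f(\xi):=\sqrt N\,d(F_{\mu+\xi},F_\mu*\phi)+\|\xi-\zeta\| .
\]
The first term of $f$ is $1$-Lipschitz in $\xi$. Its mean is at most $\pi/4$, because $F_{\mu+\xi}[-x,x]$ has mean $(F_\mu*\phi)[-x,x]$ and variance at most $1/(4N)$. The second term is the distance from $\xi$ to the sphere, so it is also $1$-Lipschitz. Its second moment is $\dim V+\E(\chi_n-\sqrt n)^2\le r+2$. Thus $\E f\le\sqrt r+B$. The Gaussian concentration inequality gives $\Prob(f>\sqrt r+3B)\le e^{-B^2/2}$. Finally, $(2N+1)e^{-B^2/2}\le\alpha/N^2$.
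\end{proof}

\subsection{Control of the false discovery rate}\label{sec:fdr}
\begin{theorem}\label{thm:fdr}
Under Assumption~\ref{as:model}, for every rule for $v$,
\[
\FDR(\Sel)\le\alpha\,\frac{n_0}{N}.
\]
\end{theorem}

The inequality $\hat\sigma\ge\sigma_0$ is not enough for this, because each score affects $\hat\sigma$ and, through the constraint on $\|\zeta\|$, all other scores. We combine the leave-one-out argument for BH (see \cite{RV2022}) with a harmonic sum as in \cite{BY2001}. The random tolerance makes that sum small on average.

\begin{proof}
Assume $n_0\ge1$, fix $i\in\Io$, and write $z_k=z(\alpha_Nk/N)$ and $R=|\Sel|$.

\emph{Step 1: removing gene $i$.} Since $e_i\in V^\perp$, we have $\zeta=\zeta_ie_i+\sqrt{1-\zeta_i^2/n}\,\zeta'$. Here $\zeta'$ is independent of $\zeta_i$ and uniform on the sphere of radius $\sqrt n$ in $V^\perp\cap e_i^\perp$. Put $y'=\mu+\zeta'$, and let $D'$ be its misfit.

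On $\Omega$ we have $|\zeta_j'|\le\sqrt2B$ for $j\ne i$. This follows from $|\zeta_j|\le B$ if $\zeta_i^2\le n/2$, and from $n<2B^2$ otherwise. Hence
\[
|y_j-y_j'|\le|\zeta_j'|\,\zeta_i^2/n\le2B^3/n\le\Delta\qquad(j\ne i).
\]
By \eqref{eq:d1}, $|D(\sigma)-D'(\sigma)|\le2B^3/n+2/N\le\Delta$ for all $\sigma\ge1$.

\emph{Step 2: bounds on $R$.} For real $e$ define
\begin{align*}
\sigma'(e)&=\sup\bigl(\{1\}\cup\{\sigma\ge1:D'(\sigma)\le e\}\bigr),\\
R'(e)&=\max\bigl\{k\le N:\ 1+\#\{j\ne i:|y_j'|/\sigma'(e)-e\ge z_k\}\ge k\bigr\}.
\end{align*}
The function $R'$ is non-increasing, takes values in $\{1,\dots,N\}$, and does not involve $\zeta_i$. On $\Omega$, Step~1 and $D(1)\le\varepsilon$ give $\sigma'(\varepsilon-\Delta)\le\hat\sigma\le\sigma'(\varepsilon+\Delta)$. Therefore, for $j\ne i$,
\[
\frac{|y_j'|}{\sigma'(\varepsilon+\Delta)}-(\varepsilon+\Delta)\le\frac{|y_j|}{\hat\sigma}-\varepsilon\le\frac{|y_j'|}{\sigma'(\varepsilon-\Delta)}-(\varepsilon-\Delta).
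\]
If gene $i$ is selected, setting its $P$-value to zero does not change $R$. Hence, on $\Omega\cap\{i\in\Sel\}$,
\[
R^-:=R'(\varepsilon+\Delta)\le R\le R'(\varepsilon-\Delta)=:R^+ .
\]

\emph{Step 3: averaging over $\zeta_i$.} Let $k_i$ be the smallest $k$ with $|\zeta_i|\ge z_k$, or $\infty$ if there is none. Since $\hat\sigma\ge1$ on $\Omega$, selection of $i$ implies $k_i\le R$. Thus
\begin{equation}\label{eq:loo}
\frac{\mathbf 1\{\Omega,\ i\in\Sel\}}{\max(R,1)}\le\frac{\mathbf 1\{k_i\le R^+\}}{\max(k_i,R^-)} .
\end{equation}
The density of $\zeta_i$ is $c_n(1-x^2/n)_+^{(n-3)/2}$ with $c_n\le(2\pi)^{-1/2}$. Its ratio to $\phi$ is largest at $x^2=3$ and is at most $e^{5/n}$. So $\Prob(k_i=k)\le e^{5/n}\alpha_N/N$ for $1\le k\le N$. Given $(\zeta',\varepsilon)$, the right side of \eqref{eq:loo} therefore has mean at most
\[
e^{5/n}\,\frac{\alpha_N}{N}\Bigl(1+\sum_{k=2}^N\frac{\mathbf 1\{R^-<k\le R^+\}}{k}\Bigr).
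\]

\emph{Step 4: averaging over $\varepsilon$.} By monotonicity, for each $k$ the values of $\varepsilon$ with $R^-<k\le R^+$ lie in an interval of length $2\Delta$. The sum over $k$ thus has mean at most $2\Delta\varepsilon_0^{-1}\log N$. By \eqref{eq:const}, the left side of \eqref{eq:loo} has mean at most $e^{-2/N}\alpha/N$. Summing over $i\in\Io$ and adding $\Prob(\Omega^c)$ gives
\[
\FDR(\Sel)\le\alpha\frac{n_0}{N}\Bigl(e^{-2/N}+\frac1N\Bigr)\le\alpha\frac{n_0}{N}.\qedhere
\]
\end{proof}

\subsection{Matching the oracle}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Suppose that $L\to\infty$ and $p\log L\to\lambda\in(0,\infty]$. For every fixed $q$ with $0<q<\alpha\kappa(\lambda)$,
\[
\inf_{\Cl(p,r)}\Prob\bigl(\Orc(q)\subset\Sel\bigr)\to1 .
\]
\end{theorem}

The procedure uses neither $p$ nor $\lambda$, and nothing is assumed about the strengths of the signals. In this subsection the hypotheses of the theorem are in force. They imply that every fixed power of $\log N$ is $e^{o(\ell)}$, and that
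\begin{equation}\label{eq:sizes}
L\le\ell,\qquad 1/p=O(\log L),\qquad e^{-\ell/2}\le\varepsilon_0\le e^{-\ell/2+o(\ell)} .
\end{equation}
We say that $u:\R\to\R$ has \emph{bandwidth} $W$ if it is even and continuous, $\|u\|_*=\int(1+x^2)|u|\dd x$ is finite, and its Fourier transform $\hat u$ vanishes outside $[-W,W]$. We write $\sinc x=(\sin x)/x$.

\subsubsection{What a compatible standard deviation implies}
If $\sigma>1$ is compatible with the data, the law of the signal strengths, which has an atom, must resemble a law with a bounded density.

\begin{lemma}\label{lem:transfer}
Let $N$ be large. Suppose that $G$ is a probability law with $G(\{0\})\ge p$ and $d(F_y,G*\phi)\le2\varepsilon_0$. Suppose also that $D(\sigma)\le2\varepsilon_0$, where $\sigma^2=1+\delta>1$. Then there is a probability density $g\le(2\pi\delta)^{-1/2}$ such that
\begin{equation}\label{eq:transfer}
\Bigl|\int u\dd G-\int ug\dd x\Bigr|\le e^{-\ell/5}\|u\|_*
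\end{equation}
for every $u$ of bandwidth $W=\sqrt{\ell/2}$. Moreover, $\delta\le C/(p^2\ell)$.
\end{lemma}
\begin{proof}
We first show that $\sigma<16/p$. For $x\ge1$ we have $(G*\phi)[-x,x]\ge0.68p$. Since $\varepsilon_0=o(p^2)$, integration over $1\le x\le2$ gives $F_y[-2,2]\ge p/2$. If $\sigma\ge16/p$, then $F_{y/\sigma}[-x,x]\ge p/2$ for $p/8\le x\le p/4$. Any law convolved with $\phi$ gives these intervals mass at most $p/5$. Hence $D(\sigma)\ge p^2/60$, a contradiction.

Choose $G_1$ with $d(F_{y/\sigma},G_1*\phi)\le3\varepsilon_0$. Let $G_2$ be its image under $x\mapsto\sigma x$, and put $g=G_2*\varphi_\delta$. Given $u$, define the bounded even function $h$ by $\hat h(\omega)=e^{\omega^2/2}\hat u(\omega)$. Then $h*\phi=u$, so
\[
\int h\dd(G*\phi)=\int u\dd G,\qquad \int h(\sigma x)\dd(G_1*\phi)(x)=\int ug\dd x .
\]
The function $(1+x^2)h'(x)$ is the inverse transform of $(1-\partial_\omega^2)(i\omega\hat h)$. Since $\hat u$, $\hat u'$ and $\hat u''$ are bounded by $\|u\|_*$, it is bounded by $CW^4e^{W^2/2}\|u\|_*$. For $h(\sigma x)$ the corresponding bound is at most $\sigma$ times as large. By \eqref{eq:d2}, both displayed integrals differ from $\int h\dd F_y$ by at most $C\varepsilon_0p^{-1}\ell^2e^{\ell/4}\|u\|_*$. Now \eqref{eq:sizes} gives \eqref{eq:transfer}.

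Finally take $u(x)=\sinc^4(Wx/4)$. Then $p\le\int u\dd G\le C/(W\sqrt\delta)+Ce^{-\ell/5}$, which proves the bound on $\delta$.
\end{proof}

\begin{remark}[overlap does not prevent estimation]\label{rem:ident}
With $G=F_\mu$, the two preceding lemmas give $1\le\hat\sigma^2/\sigma_0^2\le1+C/(p^2\ell)$ on $\Omega$. This does not contradict Proposition~2 of \cite{TT2026}, in which an $N(0,1)$ background and an overlapping signal density combine to $N(0,2)$. That example cannot arise from additive signals: $G*\phi=\varphi_2$ forces $G=N(0,1)$, which has no atom.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix $\eta\in(0,1/4)$, and put $K=\sqrt{\log L}$.

\emph{Step 1: comparison with independent noise.} Call gene $j$ \emph{regular} if $\Pi_{jj}\le(\log N)^{-3}$. Since $\Pi$ has trace at most $r$, at most $r\log^3N$ genes are not regular. With probability tending to one, the following hold in \eqref{eq:couple}: $\max_j|\xi_j|\le2\sqrt{\log N}$; $|(\Pi\xi)_j|\le2/\log N$ for all regular $j$; and $\sqrt n/\|\xi-\Pi\xi\|$ is within $N^{-1/4}$ of $1$. On this event, for large $N$,
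\begin{equation}\label{eq:close}
|\zeta_j-\xi_j|\le3/\log N\qquad\text{for all regular }j .
\end{equation}
Let $G$ be the empirical law of the $N$ numbers $\mu_j\mathbf 1\{j\text{ regular}\}$. Then $G(\{0\})\ge p$ and $d(F_\mu*\phi,G*\phi)\le2e^{-\ell}\log^3N\le\varepsilon_0$. So Lemma~\ref{lem:transfer} applies to $G$ on $\Omega$.

\emph{Step 2: a bound on the oracle threshold.} Let
\[
S(x)=\sum_{j\text{ regular}}\Prob(|\mu_j+\xi_j|\ge x).
\]
Let $t$ be the smallest $x\in[0,z(q/N)]$ with $S(x)\ge KN\Psi(x)$, and put $t=z(q/N)$ if there is none. As $S(0)<KN$, continuity gives $S(t)\le KN\Psi(t)$. Write $R=|\Orc(q)|$. We claim that, with probability tending to one,
\begin{equation}\label{eq:thr}
R=0\quad\text{or}\quad z(qR/N)\le t .
\end{equation}
This is clear if $t=z(q/N)$. Otherwise $S(t)=KN\Psi(t)\ge Kq\to\infty$. By Chebyshev's inequality and \eqref{eq:close}, with probability tending to one there are $R_1\ge S(t)/2$ genes with $|y_j|\ge t-3/\log N$. Their oracle $P$-values are at most $2\Psi(t)$, because $t=O(\sqrt{\log N})$. Also $qR_1/N\ge qK\Psi(t)/2\ge2\Psi(t)$. Hence $R\ge R_1$ and $qR/N\ge\Psi(t)$, which proves \eqref{eq:thr}.

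\emph{Step 3: an exponential moment.} Since $\phi(x)/\Phi(-x)\ge x$, we have $\Phi(m-t)\ge\Phi(-t)e^{tm-m^2/2}$ for $0\le m\le t$. Apply this with $m=\min(|\mu_j|,\eta t)$ and use $S(t)\le2KN\Phi(-t)$. The genes that are not regular contribute at most $1$, so
\begin{equation}\label{eq:expmom}
\int\exp\bigl\{(1-\eta)\min(t|x|,\eta t^2)\bigr\}\dd G(x)\le2K+1\le3K .
\end{equation}

\emph{Step 4: the accuracy of $\hat\sigma$ at the threshold.} We show that on $\Omega$ every $\sigma^2=1+\delta>1$ with $D(\sigma)\le2\varepsilon_0$ satisfies
\begin{equation}\label{eq:key}
\frac{\delta t^2}{2}\le\left(\frac{e^\eta(1+\eta^2)}{(1-\eta)(1-2\eta)}\right)^{2}\frac{\pi^3}{4\lambda^2}+o(1).
\end{equation}
If $t^2\le L^{1-\eta}$, Lemma~\ref{lem:transfer} and \eqref{eq:sizes} give $\delta t^2\le CL^{-\eta}/p^2\to0$. Assume now that $t^2>L^{1-\eta}$, and put
\[
k=\lfloor L^{1-2\eta}\rfloor,\qquad s=(1-\eta)t,\qquad H=\sum_{j=1}^k\frac1j,\qquad \Theta=\frac{sH}{\pi}.
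\]
Then $k\log t=o(t^2)$. Also $k\log t=o(\ell)$, because $\log t=O(\log\log N)$. Define
\[
E(x)=\prod_{j=1}^k\Bigl(1+\frac{isx}{\pi j}\Bigr),\qquad \chi(x)=\sinc^{2k+4}\Bigl(\frac{x}{2k+4}\Bigr),
\]
\[
\psi(x)=|E(x)|^2\chi(x),\qquad u(x)=\Bigl(\frac{\operatorname{Im}E(x)}{\Theta x}\Bigr)^2\chi(x).
\]
The argument of $E(x)$ is $\theta(x)=\sum_{j\le k}\arctan(sx/(\pi j))$. It satisfies $\theta'(0)=\Theta$ and $|\theta(x)|\le\Theta|x|$. Hence
\begin{equation}\label{eq:u}
u(x)=\psi(x)\,\frac{\sin^2\theta(x)}{\Theta^2x^2},\qquad 0\le u\le\psi,\qquad u(0)=1 .
\end{equation}
From $|E(x)|^2\le(1+s^2x^2)^k$ and $|\sinc x|\le\min(1,1/|x|)$ we obtain
\[
\psi(x)\le\bigl(1+s^2(2k+4)^2\bigr)^k\min\bigl(1,(2k+4)/|x|\bigr)^4 .
\]
So $\sup\psi$, $\|\psi\|_*$ and $\|u\|_*$ are at most $e^{Ck\log t}$. Both $\psi$ and $u$ are even polynomials multiplied by $\chi$, and therefore have bandwidth $1$. For both, the error in \eqref{eq:transfer} is at most $e^{-\ell/6}$.

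Euler's product gives $\psi(x)\le\sinh(sx)/(sx)\le e^{s|x|}$. Since $\sup\psi\le e^{o(t^2)}$, the function $\psi$ lies below the integrand of \eqref{eq:expmom}. It follows that
\[
\int\psi g\dd x\le3K+1 .
\]

We split $\int ug$ at $|x|=\eta/s$. On $|x|\le\eta/s$ we have $\psi\le e^\eta$ and $\theta'\ge\Theta/(1+\eta^2)$. By \eqref{eq:u} and the change of variable $x\mapsto\theta(x)$,
\[
\int_{|x|\le\eta/s}u\dd x\le e^\eta\,\frac{1+\eta^2}{\Theta}\int_{\R}\frac{\sin^2\theta}{\theta^2}\dd\theta=\frac{e^\eta(1+\eta^2)\pi^2}{sH}.
\]
On $|x|>\eta/s$ we have $u\le\pi^2\psi/(\eta H)^2$. As $g\le(2\pi\delta)^{-1/2}$,
\[
p\le\int u\dd G\le\frac{e^\eta(1+\eta^2)\pi^2}{sH\sqrt{2\pi\delta}}+\frac{\pi^2(3K+1)}{\eta^2H^2}+e^{-\ell/6}.
\]
Multiply by $H\sim(1-2\eta)\log L$. The left side tends to $(1-2\eta)\lambda$, and the last two terms tend to zero. Solving for $\delta$ gives \eqref{eq:key}.

\emph{Step 5: comparison of the selected sets.} Choose $c$ with $\pi^3/(4\lambda^2)<c<\log(\alpha/q)$, and put $\hat\delta=\hat\sigma^2-1$. For $\eta$ small and $N$ large, \eqref{eq:key} gives $\hat\delta t^2/2\le c$ on $\Omega$. Also $0\le\hat\delta=o(1)$ by Lemma~\ref{lem:transfer}.

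Suppose that $R\ge1$ and that \eqref{eq:thr} holds. Put $x=z(qR/N)$ and $x'=z(\alpha_NR/N)$, so that $z(q)\le x\le t$ and $x'<x$. The normal hazard rate is increasing and is at most $x+1/x$ at $x$. Hence
\[
\log(\alpha_N/q)\le(x-x')(x+1/x).
\]
On the other hand, $\varepsilon t\to0$, so
\[
(\hat\delta x/2+\varepsilon)(x+1/x)\le c+o(1)<\log(\alpha_N/q).
\]
Every $j\in\Orc(q)$ therefore satisfies $|y_j|/\hat\sigma-\varepsilon\ge x-\hat\delta x/2-\varepsilon\ge x'$. These $R$ genes have $\hat P_j\le\alpha_NR/N$, and so all belong to $\Sel$.
\end{proof}

\subsection{No procedure does better}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Suppose that $L\to\infty$ and $p\log L\to\lambda\in[0,\infty)$. Let $\alpha<\alpha'<1$ and $\alpha'\kappa(\lambda)<q<1$. There is $\gamma>0$ with the following property. For any sequence of procedures $\T$ with $\FDR(\T)\le\alpha$ on $\Cl(p,r)$, there are configurations in $\Cl(p,r)$ for which
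\begin{equation}\label{eq:fail}
\liminf_{N\to\infty}\Prob\bigl(\T=\emptyset\ \text{ and }\ |\Orc(q)\setminus\Io|\ge N^\gamma\bigr)\ge1-\frac{\alpha}{\alpha'} .
\end{equation}
\end{theorem}

Every $q\in(\alpha\kappa(\lambda),1)$ is covered by taking $\alpha'$ close to $\alpha$. At such a level, the oracle finds a power of $N$ signal genes while, with probability bounded away from zero, the procedure finds none. For $\lambda=0$ this holds at every $q$, with probability arbitrarily close to $1-\alpha$.

As in \cite{RV2022}, we construct two priors with different noise levels and the same law of the data. We obtain them by Gauss quadrature, a standard way to match the moments of mixing laws (see \cite{WuYang2020}).

\subsubsection{Two laws with the same moments}
Let $c>0$ and $\eta>0$ satisfy
\begin{equation}\label{eq:param}
1-2\eta>\alpha',\qquad q\,e^{c}(1-2\eta)>\alpha' .
\end{equation}
Let $G'$ have an atom $1-\eta$ at zero and density $\frac12\eta\tau e^{-\tau|x|}$ elsewhere. Then
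\[
\Lambda(\beta):=\int\cosh(\beta x)\dd G'(x)=1-\eta+\frac{\eta}{1-\beta^2/\tau^2}\qquad(|\beta|<\tau).
\]
We fix $\tau>1$ by requiring $\Lambda(1)=(1-2\eta)/\alpha'$. Note that $\tau\to1$ as $\eta\to0$. Put $g=G'*\varphi_{2c}$.

For a weight $w$, let
\[
\Ch_k(w)=\min\Bigl\{\int U^2w\dd x:\ U\text{ a real polynomial},\ \deg U<k,\ U(0)=1\Bigr\}.
\]
We use the following classical facts \cite[Chapter~III]{Szego1975}. If $U_0,U_1,\dots$ are orthonormal for $w$, then $1/\Ch_k(w)=\sum_{j<k}U_j(0)^2$. For odd $k$, the $k$-point Gauss rule of the even density $g$ is a symmetric probability law $G_k$. It shares the moments of $g$ up to order $2k-1$, and $G_k(\{0\})=\Ch_k(g)$.

The higher even moments of $G_k$ are at most those of $g$. Indeed, an even power has a non-negative derivative of order $2k$, so it lies above its Hermite interpolant at the nodes. Consequently,
\begin{equation}\label{eq:cosh}
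\int\cosh(\beta x)\dd G_k(x)\le\int\cosh(\beta x)g(x)\dd x=e^{c\beta^2}\Lambda(\beta).
\end{equation}

\begin{lemma}\label{lem:christ}
$\displaystyle\liminf_{k\to\infty}\,\Ch_k(g)\log k\ge\frac{(1-2\eta)\pi^2}{\tau^2\sqrt{4\pi c}}$.
\end{lemma}
\begin{proof}
For $0<\rho\le1$, let
\[
w_\rho(x)=\frac{|\Gamma(\rho+ix)|^2}{\Gamma(\rho)^2}=\prod_{j\ge0}\Bigl(1+\frac{x^2}{(\rho+j)^2}\Bigr)^{-1}.
\]
The Meixner--Pollaczek polynomials $Q_j$ with angle $\pi/2$ are orthogonal for this weight. By \cite[Section~9.7]{KLS2010},
\[
\int Q_j^2\,|\Gamma(\rho+ix)|^2\dd x=\frac{2\pi\,\Gamma(j+2\rho)}{4^\rho\,j!},\qquad \sum_jQ_j(0)s^j=(1+s^2)^{-\rho}.
\]
The odd orthonormal polynomials of $w_\rho$ thus vanish at zero, and
\[
U_{2j}(0)^2=\Bigl(\frac{\Gamma(\rho+j)}{j!}\Bigr)^2\frac{4^\rho\,(2j)!}{2\pi\,\Gamma(2j+2\rho)}\sim\frac1{\pi j}.
\]
Hence $\Ch_k(w_\rho)\sim\pi/\log k$. For $w(x)=w_\rho(\tau^2x/\pi)$ this becomes $\Ch_k(w)\sim\pi^2/(\tau^2\log k)$.

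It remains to choose $\rho$ so that $g\ge(1-2\eta)(4\pi c)^{-1/2}w$ everywhere. Since $w\le1$ and $g\ge(1-\eta)\varphi_{2c}$, this holds on an interval $[-x_0,x_0]$ that does not depend on $\rho$. The product formula gives
\[
w_\rho(x)\le\frac{\rho^2}{x^2}\,(1+x^2)\,\frac{\pi x}{\sinh\pi x}.
\]
As $\tau^2>\tau$, it follows that $w(x)\le C\rho^2e^{-\tau|x|}$ for $|x|>x_0$. The density $g$ is at least a positive constant times $e^{-\tau|x|}$, so a small $\rho$ suffices.
\end{proof}

\subsubsection{From moments to selection}
\begin{lemma}\label{lem:priors}
Let $\alpha<\alpha'<1$ and $q<1$, and assume \eqref{eq:param}. Let $k$ be the smallest odd integer with
\[
k\ge\min\{\log N,\ 10(1+L)^{1+\eta}\}.
\]
If $\limsup p<1-\eta$ and $\liminf\Ch_k(g)/p>1$, then the conclusion of Theorem~\ref{thm:lower} holds. Here $L$ need not tend to infinity.
\end{lemma}
\begin{proof}
Take $M=1$ and $X=y$. Put $t=\sqrt{2\log N}$ and $\sigma^2=1+2c/t^2$. By \eqref{eq:param} and continuity, we can fix $0<\beta_-<1<\beta_+<\tau$ with
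\begin{equation}\label{eq:betas}
\frac{1-\eta}{\Lambda(\beta_+)}>\alpha',\qquad e^{c\beta_-^2}\Lambda(\beta_-)>\frac1q .
\end{equation}
Define two densities on $\R$ by
\begin{align*}
f_0(y)&=\int\phi(y-x/t)\dd G_k(x),\\
f_1(y)&=\int\phi(y-x/t)g(x)\dd x=\int\varphi_{\sigma^2}(y-x/t)\dd G'(x).
\end{align*}

\emph{Step 1: the densities are close.} Let $\nu=\frac12\|f_0-f_1\|_1$. We have $\|\phi^{(2k)}\|_1\le\sqrt{(2k)!}$, by the $L^2$ norm of the Hermite polynomials. So the Taylor expansion of $\phi(\cdot-m)$ in $m$ up to order $2k-1$ has $L^1$ error at most $m^{2k}/\sqrt{(2k)!}$. The polynomial terms cancel in $f_0-f_1$. By \eqref{eq:cosh}, both moments of order $2k$ are at most $C(2k)!\,\beta_+^{-2k}$. Stirling's formula gives
\[
\nu\le\frac{C\sqrt{(2k)!}}{(\beta_+t)^{2k}}\le C\Bigl(\frac{k}{e\beta_+\log N}\Bigr)^k .
\]
There are three cases.
\begin{itemize}
\item If $k\ge\log N$, then $k\le\log N+2$ and $\nu=o(1/N)$.
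\item If $k\le\sqrt{\log N}$, then $\nu\le C(\log N)^{-5(1+L)}=Ce^{-5\ell}(\log N)^{-5}$.
\item If $\sqrt{\log N}<k<\log N$, then $L\ge(\log N)^{1/4}/C$. Hence $k/\ell\ge L^\eta/\log\log N\to\infty$, while $\nu\le Ce^{-k}$.
\end{itemize}
In each case $\nu=o(e^{-\ell})=o(r/N)$.

\emph{Step 2: two priors.} Let $f=\max(f_0,f_1)/(1+\nu)$. For $a=0,1$ we can write $f=(f_a+\nu h_a)/(1+\nu)$ with a probability density $h_a$. Under prior $a$ the genes are independent. Each is an outlier with probability $\nu/(1+\nu)$, and its score then has density $h_a$. Otherwise its score is $N(x_i/t,1)$ with $x_i\sim G_k$ if $a=0$, and $N(x_i/t,\sigma^2)$ with $x_i\sim G'$ if $a=1$. Under both priors the scores are independent with density $f$.

Put $x_i=0$ for outliers. Given the set of outliers and the vector $(x_i)$, let $V$ be spanned by $(x_i)$ and the coordinate vectors of the outliers. The invariance in Assumption~\ref{as:model} holds, and $\Io$ consists of the other genes with $x_i=0$. The expected number of outliers is $o(r)$. By Markov's inequality there are at most $r-1$ of them with probability tending to one, and then $\dim V\le r$.

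The number $n_0$ is binomial, with success probability $\Ch_k(g)/(1+\nu)$ or $(1-\eta)/(1+\nu)$. Its mean tends to infinity by Lemma~\ref{lem:christ}. Hence, under either prior, the configuration belongs to $\Cl(p,r)$ with probability tending to one.

\emph{Step 3: under prior 1 the procedure must often select nothing.} For $|\beta|\le\beta_+$ and $a=0,1$, symmetry and \eqref{eq:cosh} give
\[
f_a(\beta t)\le\phi(\beta t)\,e^{c\beta^2}\Lambda(\beta_+).
\]
Also $\varphi_{\sigma^2}(\beta t)=(1+o(1))\phi(\beta t)e^{c\beta^2}$, uniformly in these $\beta$. By \eqref{eq:betas}, for large $N$ and $|y_i|\le\beta_+t$,
\[
\Prob(i\in\Io\mid y)=\frac{(1-\eta)\varphi_{\sigma^2}(y_i)}{\max(f_0(y_i),f_1(y_i))}\ge\alpha' .
\]
Chernoff's bound and \eqref{eq:cosh} give $\int_{|y|>\beta_+t}f_a\le Ce^{-\beta_+^2t^2/2}=o(1/N)$. So all scores lie in $[-\beta_+t,\beta_+t]$ with probability tending to one. Averaging the FDR over the prior yields $\alpha+o(1)\ge\alpha'\,\Prob(\T\ne\emptyset)$. The law of the data is the same under prior 0, so there too
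\[
\Prob(\T=\emptyset)\ge1-\alpha/\alpha'-o(1).
\]

\emph{Step 4: under prior 0 the oracle selects many genes.} Put $m=N\Psi(\beta_-t)=N^{1-\beta_-^2-o(1)}$. For each $x$, the ratio $\Phi(x/t-\beta_-t)/\Phi(-\beta_-t)$ tends to $e^{\beta_-x}$. Fatou's lemma and \eqref{eq:betas} give
\[
\liminf\frac Nm\int_{|y|\ge\beta_-t}f_1(y)\dd y\ge e^{c\beta_-^2}\Lambda(\beta_-)>\frac1q .
\]
Let $R_1$ be the number of genes with $|y_i|\ge\beta_-t$. Since $f\ge f_1/(1+\nu)$, there is $\eta'>0$ such that $R_1\ge(1+\eta')m/q$ with probability tending to one. Under prior 0 we have $\sigma_0=1+O_P(N^{-1/2})$. The oracle $P$-values of these genes are therefore at most $(1+o_P(1))m/N$, which is below $qR_1/N$ with probability tending to one. All of them then belong to $\Orc(q)$. At most $(1+o_P(1))m$ are background genes. Hence $|\Orc(q)\setminus\Io|\ge N^\gamma$ with probability tending to one, where $\gamma=(1-\beta_-^2)/2$.

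By Steps 2--4, the event in \eqref{eq:fail} and membership in $\Cl(p,r)$ hold together with probability at least $1-\alpha/\alpha'-o(1)$ under prior 0. For each $N$, some configuration in the class attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c>0$ with $\log(\alpha'/q)<c<\pi^3/(4\lambda^2)$, the upper bound being infinite if $\lambda=0$. Then \eqref{eq:param} holds for small $\eta$. We have $p\to0$, $k\to\infty$ and $\log k\le(1+\eta+o(1))\log L$. By Lemma~\ref{lem:christ},
\[
\liminf\frac{\Ch_k(g)}{p}\ge\frac{1-2\eta}{(1+\eta)\tau^2}\cdot\frac{\pi^2}{\lambda\sqrt{4\pi c}} .
\]
The second factor exceeds $1$, and the first tends to $1$ as $\eta\to0$. Lemma~\ref{lem:priors} applies for small $\eta$.
\end{proof}

\begin{remark}[more samples do not remove the bound]
For any $M$ and unit vector $b\in\R^M$, take $X=yb^\top+Z'$ and $v=b$. Here the rows of $Z'$ are independent $N(0,I-bb^\top)$ and independent of $y$. A procedure based on $X$ is a randomized procedure based on $y$, so the proof applies unchanged, even if $b$ is known. For $r=1$ the configurations can be taken without outliers. They consist of a rank-one signal and Gaussian noise whose variance along $b$ is unknown.
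\end{remark}

\subsection{The threshold}
We say that \emph{the oracle can be matched} on $\Cl(p,r)$ if some sequence of procedures $\T$ has $\FDR(\T)\le\alpha$ on this class and satisfies $\inf_{\Cl(p,r)}\Prob(\Orc(q)\subset\T)\to1$ for every $q<\alpha$. This is a version of the criterion of \cite{RV2022}.

\begin{corollary}\label{cor:iff}
Let $\limsup p<1$. The oracle can be matched if and only if $p\log L\to\infty$, and in that case $\Sel$ matches it. In particular:
\begin{enumerate}[label=(\roman*)]
\item if $r\le N^{1-a}$ for a fixed $a>0$, the condition is $p\log\log N\to\infty$;
\item if $p\in(0,1)$ is fixed, the condition is that $r=o(N/\log^aN)$ for every $a>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorems~\ref{thm:fdr} and \ref{thm:upper}. If the condition fails, there is a subsequence along which either $L\to\infty$ and $p\log L$ has a finite limit, or $L$ is bounded. Theorem~\ref{thm:lower} settles the first case.

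In the second case, the integer $k$ of Lemma~\ref{lem:priors} is bounded by some $k_0$ that does not depend on $\eta$. Take
\[
\eta=c^{3/2},\qquad \alpha'=(1+\eta)\alpha,\qquad q=(1-\eta)\alpha .
\]
For small $c$, condition \eqref{eq:param} holds and $g\ge(1-\eta)\varphi_{2c}+(\eta/10)\mathbf 1_{[-1,1]}$. Let $U$ have degree less than $k_0$ and $U(0)=1$, and let $\|U\|$ be its norm in $L^2[-1,1]$. Equivalence of norms gives $|\int U\varphi_{2c}-1|\le Cc\|U\|$. Hence
\[
\int U^2g\dd x\ge(1-\eta)\bigl(1-Cc\|U\|\bigr)_+^2+\frac{c^{3/2}\|U\|^2}{10}.
\]
As $c\to0$, the first term tends to $1$ if $\|U\|\le c^{-7/8}$, and the second diverges otherwise. So $\Ch_{k_0}(g)\to1$. Since $\Ch_k(g)\ge\Ch_{k_0}(g)$ and $\limsup p<1$, Lemma~\ref{lem:priors} applies for a small fixed $c$, with $q<\alpha$.

In (i) we have $\log L\sim\log\log N$. In (ii) the condition is $L\to\infty$.
\end{proof}

\section{Discussion}
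The difficulty with weak signals observed in \cite{TT2026} can be overcome. Flattening asks the unselected genes to look like pure background, which they do not when weak signals remain among them. Definition~\ref{def:proc} asks only that the scores look like some signal plus normal noise, and takes the largest noise level for which they do. This choice errs in the conservative direction, and the atom formed by the background genes limits its error.

Corollary~\ref{cor:iff} can be compared with the boundary of \cite{RV2022}. With arbitrary alternatives, the oracle is out of reach once they are much more numerous than $N/\log N$. With additive signals of low rank, all genes may carry a signal except for slightly more than $N/\log\log N$. The two kinds of alternatives also interact. When a fixed fraction of genes may carry additive signals, even $N/\log^aN$ arbitrary genes are too many, for every fixed $a$.

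The results have limitations. They are proved for $\Sel$, and we make no claim about the FDR of the original flattening rule. The constants in \eqref{eq:const} were chosen to keep the proofs short and are conservative: $\varepsilon_0\approx0.19$ for $N=2\times10^4$, $r=1$ and $\alpha=0.01$. The formula for $\kappa(\lambda)$ is a worst-case limit on an iterated logarithmic scale and should not be read as a numerical prediction at that size. A bound $r$ must be supplied, although $r=\lfloor\sqrt N\rfloor$ gives the same limit as $r=1$. The comparison is with BH on the same component, and does not say that the component was well chosen.

Assumption~\ref{as:model} allows any correlation between samples, but it requires a common noise law for the background genes. It does not cover gene-specific variances, or the independent non-Gaussian noise that \cite{TT2026} treats asymptotically. Conversely, if $\Sigma$ is known to be a multiple of the identity, the residual singular values carry information about $\sigma_0$, and the lower bound need not apply.

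\section{Conclusions}
Under rotationally invariant noise, one data set can be used to choose a component, estimate its noise level and select genes, with finite-sample FDR control and without any condition on signal strength. In the limit, not knowing the noise level costs exactly a factor $\exp(-\pi^3/(4\lambda^2))$ in the level of the BH procedure. For a low-rank signal and any fixed positive fraction of background genes, this factor is one.

\section*{List of abbreviations}
BH: Benjamini--Hochberg; FDR: false discovery rate; HOSVD: higher-order singular value decomposition; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\end{document}
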